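\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{formalthm}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MSE}{\mathrm{MSE}_\star}

\title{A Short Proof of the Cold-Start Oracle Bound\\ for Language-Induced Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with little target data can use a prior to decide which source domains to trust. For Gaussian mean estimation, Chen, Zhou and Al Kontar proved that a tempered Expectation-Maximization algorithm with a well-calibrated prior converges with high probability, and that its limit has the mean squared error of an oracle up to exponentially small terms. Their proof combines a covering argument with a contraction estimate. We give a short, self-contained proof that needs neither. Convergence follows from one observation: the iterates can fail to converge only if the target sample mean lies in a null set determined by the source data. The error bound follows from one induction along the trajectory. The resulting theorem is stronger than the original. Convergence holds with probability one under every prior, and the error bound holds without any sample size condition.
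\end{abstract}

\section{Introduction}

Pooling a small target sample with data from other domains helps only if the right domains are pooled, and a small sample says little about which those are. \citet{chen2026lip} supply the missing information through a Language-Induced Prior (LIP), a vector of relevance probabilities elicited from a language model. Their algorithm, LIP-EM, starts from these probabilities and revises them by tempered Expectation-Maximization (EM).

Their main result (Theorem~4.1 of that paper) makes two claims. The iterates converge with high probability, and the mean squared error (MSE) of the limit nearly equals that of an oracle who knows the relevant sources. The proof obtains both from a local study of the EM map, through eight auxiliary results. It controls the log-likelihood ratios uniformly on a ball by a net, proves entry into and invariance of that ball, bounds the Jacobian of the map, applies Banach's fixed point theorem, and solves a perturbed recursion to account for the changing temperature.

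Most of this work can be avoided by treating the two claims separately, because convergence has nothing to do with the quality of the prior. The contributions of this paper are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Convergence without contraction.} The target data do not appear in the E-step. The fixed point equation therefore has the form $H(\theta)=\hat\theta_0$, where the smooth map $H$ is independent of the target sample mean $\hat\theta_0$. Since $H$ sends null sets to null sets, the iterates converge almost surely (Theorem~\ref{thm:conv}). No constant has to be estimated.
\item \textbf{Accuracy without a net.} Each log-likelihood ratio is an explicit quadratic, so it has to concentrate only at the true parameter. One induction then bounds the error of every iterate (Theorem~\ref{thm:main}).
\item \textbf{Fewer assumptions.} The three sample size conditions and the Lipschitz envelope condition of the original theorem are not needed. Under the original assumptions, our constants are as good as the original ones (Appendix~\ref{app:compare}).
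\end{itemize}

\subsection{Related Work}

Our argument draws on the original proof and on classical ideas about EM and generic critical points.

\paragraph{Oracle Bounds for Source Selection.}
The closest work is \citet[Appendix~E.4]{chen2026lip}, which follows the template of \citet{balakrishnan2017} and is the only earlier proof that we know. We keep their ball, their comparison of the weights with the prior (Lemmas~E.11 and~E.12), their identity for the distance to the oracle (Lemma~E.7), and their split into a good and a bad event. We prove everything that we use. Oracle pooling by other estimators is studied by \citet{chakraborty2026} and \citet{chen2026fusion}.

\paragraph{Convergence of EM.}
The view of EM as alternating minimization of a free energy is due to \citet{hathaway1986} and \citet{neal1998}, and its tempered form to \citet{ueda1998}. For general temperature schedules, \citet{lartigue2022} give conditions under which the iterates approach the set of stationary points. The classical route to a single limit requires vanishing steps and a discrete stationary set \citep{ostrowski1966,wu1983}, and \citet{chretien2008} point out that both can be hard to verify. For the related mean shift iteration, \citet{yamasaki2023} use the \L ojasiewicz inequality instead.

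\paragraph{Generic Critical Points.}
By Sard's theorem, almost every linear perturbation of a smooth function has isolated critical points \citep[Ch.~1, \S7]{guillemin1974}. Our observation is that in LIP-EM the target sample mean is such a perturbation. We need less than Sard's theorem, namely that the smooth image of a hyperplane is null.

\section{Setting}
\label{sec:setting}

\paragraph{Problem Formulation.}
We work in the model of the original theorem, including its Assumption~E.1. There are $K+1$ independent datasets in $\R^d$. The target dataset has $N_0\ge1$ i.i.d.\ samples from $p(\cdot\mid\theta_0)$, where $p(\cdot\mid\theta)$ is the density of $\mathcal N(\theta,\sigma^2I)$. Source $k\in\{1,\dots,K\}$ has $N\ge1$ i.i.d.\ samples $x_i^{(k)}$ from $p_k\triangleq p(\cdot\mid\theta_k)$. The means are fixed, and $\hat\theta_0,\dots,\hat\theta_K$ denote the sample means. A nonempty set $R$ of sources is \emph{relevant}, and $\theta_k=\theta_0$ for $k\in R$. We set $c_k=1$ for $k\in R$ and $c_k=0$ otherwise. The oracle and its MSE are
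\begin{equation}
\label{eq:oracle}
\theta^\star\triangleq\frac{N_0\hat\theta_0+N\sum_kc_k\hat\theta_k}{N_0+N|R|},
\qquad
\MSE\triangleq\E\|\theta^\star-\theta_0\|^2=\frac{d\sigma^2}{N_0+N|R|}.
\end{equation}
Sums over $k$ run over the sources unless a range is given.

\paragraph{The Prior and the Null.}
The learner does not know $R$. It has a fixed LIP $\pi\in(0,1)^K$, with relevant mass $P_R\triangleq\sum_{k\in R}\pi_k$, and a fixed null density $q$ that is positive almost everywhere. Define the log-likelihood ratios (log-LRs)
\[
\ell(x;\theta)\triangleq\log\frac{p(x\mid\theta)}{q(x)},\qquad
s_k(\theta)\triangleq\sum_{i=1}^N\ell(x_i^{(k)};\theta),\qquad
\rho_k(\theta)\triangleq\E_{p_k}\ell(x;\theta).
\]
Almost surely every $s_k$ is finite, and
\begin{equation}
\label{eq:quad}
s_k(\theta)=s_k(\hat\theta_k)-\frac{N}{2\sigma^2}\|\theta-\hat\theta_k\|^2 .
\end{equation}

\section{Methodology}

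Algorithms~1 and~2 of \citet{chen2026lip} coincide in this model, since the negative log-likelihoods have the constant Hessians $N_0\sigma^{-2}I$ and $N\sigma^{-2}I$. Both perform the following iteration from an arbitrary $\theta^{(0)}$.

\paragraph{The E-Step.}
Set $w_k^{(t)}\triangleq w_k(\beta_t,\theta^{(t)})$, where $w_k(\beta,\theta)\in(0,1)$ is defined by its odds:
\begin{equation}
\label{eq:E}
\frac{w_k(\beta,\theta)}{1-w_k(\beta,\theta)}=\frac{\pi_k}{1-\pi_k}\,e^{\beta s_k(\theta)} .
\end{equation}

\paragraph{The M-Step.}
Average the sample means with these weights:
\begin{equation}
\label{eq:M}
\theta^{(t+1)}=\frac{N_0\hat\theta_0+N\sum_kw_k^{(t)}\hat\theta_k}{T^{(t)}},
\qquad T^{(t)}\triangleq N_0+N\sum_kw_k^{(t)} .
\end{equation}

\paragraph{Tempering.}
The schedule is $\beta_t\triangleq(1-e^{-\nu t})\beta_\infty$, with $\nu>0$ and $\beta_\infty\triangleq\sqrt{N_0/(dN)}$. It increases from $\beta_0=0$ to $\beta_\infty$.

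\section{Theoretical Results}

We state the oracle bound first and then the convergence result on which it relies. Both are proved in Appendix~\ref{app:proofs}.

\subsection{Cold-start MSE under a correct LIP}

We use three assumptions, stated in Appendix~\ref{app:assumptions} and all implied by the original ones. Assumption~\ref{ass:reg} says that the log-LR is sub-Gaussian at $\theta_0$ and that its mean is $L$-Lipschitz nearby. Assumption~\ref{ass:margin} says that this mean has the correct sign at $\theta_0$, with margin $\Delta^*$. Assumption~\ref{ass:calib} limits the prior mass on irrelevant sources.

\begin{theorem}[Cold-start MSE under a correct LIP]
\label{thm:main}
Under Assumptions~\ref{ass:reg}--\ref{ass:calib}, the iterates converge with probability one, and their limit satisfies
\begin{equation}
\label{eq:main}
\E\|\theta^{(\infty)}-\theta_0\|^2\le\frac{d\sigma^2}{N_0+N|R|}
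+O\bigl(e^{-\Omega(\Delta^*\sqrt{NN_0/d})}\bigr)+O\bigl(e^{-\Omega(N)}\bigr).
\end{equation}
\end{theorem}

The explicit bound is \eqref{eq:formal}. To prove it, we show by induction that on a good event every tempered log-LR has the correct sign. Correct signs make the weights at least as accurate as the prior. Such weights put the next iterate close to $\theta_0$, where the signs are correct again. The same inequality makes the weight errors exponentially small.

\subsection{Convergence under any LIP}

Convergence needs none of the three assumptions.

\begin{theorem}[Almost sure convergence]
\label{thm:conv}
In the setting of Section~\ref{sec:setting}, the iterates $\theta^{(t)}$ converge almost surely.
\end{theorem}

A free energy decreases along the iteration, so the steps tend to zero. A bounded sequence with vanishing steps that does not converge has a limit point with a rational coordinate. Such points form a null set, and every limit point solves $H(\theta)=\hat\theta_0$. Hence $\hat\theta_0$ would have to lie in a null set that is chosen independently of it.

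\section{Discussion}

The margin and the prior determine where LIP-EM ends up, while the randomness of the target sample ensures that it settles. Separating these two roles shortens the proof and removes the sample size conditions. The original contraction lemma (Lemma~E.13) does give further information, namely a geometric rate and uniqueness of the fixed point in the ball. These are not assertions of the main theorem, and we do not reprove them. Our argument also uses the independence of the null from the target data, so a null fitted to those data would need a separate analysis.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Assumptions and Notation}
\label{app:assumptions}

Fix positive constants $V$, $L$ and $\Delta^*$. Write $r\triangleq\Delta^*/(4L)$ and $\epsilon_k\triangleq2c_k-1\in\{-1,1\}$.

\begin{assumption}[Regularity]
\label{ass:reg}
For every source $k$, the variable $\ell(x;\theta_0)-\rho_k(\theta_0)$ is sub-Gaussian under $p_k$ with variance proxy $V^2$, and $\rho_k$ is $L$-Lipschitz on the ball $\{\theta:\|\theta-\theta_0\|\le r\}$.
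\end{assumption}

\begin{assumption}[Margin]
\label{ass:margin}
For every source $k$, $\epsilon_k\rho_k(\theta_0)\ge\Delta^*$.
\end{assumption}

\begin{assumption}[Calibration]
\label{ass:calib}
$\sum_{k\notin R}\pi_k\|\theta_k-\theta_0\|\le P_R\,r/2$.
\end{assumption}

The error bound is expressed through the quantities
\begin{gather*}
S^2\triangleq\max_k\|\theta_k-\theta_0\|^2+\frac{d\sigma^2}{N},\qquad
B_-\triangleq\max_k\Bigl(\epsilon_k\log\frac{1-\pi_k}{\pi_k}\Bigr)_+,\qquad
u\triangleq\frac{Nr^2}{32\sigma^2},\\
\delta\triangleq Ke^{-N(\Delta^*)^2/(32V^2)}+2^{d/2}Ke^{-u/2}+2^{d/2}e^{-2P_Ru}.
\end{gather*}

\subsection{Proof of Theorem~\ref{thm:conv}}

\begin{proof}
\emph{The steps vanish.} For $t\ge1$ and $w\in(0,1)^K$, define the free energy
\[
J_t(w,\theta)\triangleq\frac{N_0}{2\sigma^2}\|\theta-\hat\theta_0\|^2-\sum_kw_ks_k(\theta)+\frac1{\beta_t}\sum_k\mathrm{kl}(w_k,\pi_k),
\]
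where $\mathrm{kl}(a,b)\triangleq a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge0$. Since $\beta_t$ increases, $J_{t+1}\le J_t$. The function $J_t$ is convex in $w$, and $\partial J_t/\partial w_k=0$ is equation \eqref{eq:E}, so $w^{(t)}$ minimizes $J_t(\cdot,\theta^{(t)})$. By \eqref{eq:quad}, $J_t(w^{(t)},\cdot)$ is a quadratic with minimizer $\theta^{(t+1)}$ and Hessian $T^{(t)}\sigma^{-2}I$, where $T^{(t)}\ge N_0$. Hence
\[
J_{t+1}(w^{(t+1)},\theta^{(t+1)})\le J_t(w^{(t)},\theta^{(t+1)})
\le J_t(w^{(t)},\theta^{(t)})-\frac{N_0}{2\sigma^2}\|\theta^{(t+1)}-\theta^{(t)}\|^2 .
\]
As $J_t\ge-\sum_k|s_k(\hat\theta_k)|$ for all $t$, it follows that $\theta^{(t+1)}-\theta^{(t)}\to0$.

\emph{The limit points.} Rearranging \eqref{eq:M} gives $\hat\theta_0=\theta^{(t+1)}+\frac{N}{N_0}\sum_kw_k^{(t)}(\theta^{(t+1)}-\hat\theta_k)$. Passing to a subsequence and using the vanishing steps, we see that every limit point $\theta$ of the iterates satisfies
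\[
\hat\theta_0=H(\theta),\qquad H(\theta)\triangleq\theta+\frac{N}{N_0}\sum_kw_k(\beta_\infty,\theta)\,(\theta-\hat\theta_k).
\]
The map $H:\R^d\to\R^d$ is smooth and depends only on the source data.

\emph{A null set.} Let $Z$ be the set of points with at least one rational coordinate, a countable union of hyperplanes. Its image $H(Z)$ is Lebesgue null. Indeed, a bounded piece of a hyperplane is covered by $O(n^{d-1})$ balls of radius $1/n$, and their images have total volume $O(1/n)$ because $H$ is Lipschitz on bounded sets.

The iterates are bounded, being averages of the sample means. If they do not converge, some coordinate crosses some rational number infinitely often. Since the steps vanish, there is then a limit point in $Z$, and so $\hat\theta_0\in H(Z)$. Conditionally on the source data this has probability zero, because $\hat\theta_0$ is independent of those data and has a density.
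\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{formalthm}[formal statement]
Under Assumptions~\ref{ass:reg}--\ref{ass:calib}, for every $t\ge0$,
\begin{equation}
\label{eq:formal}
\E\|\theta^{(t+1)}-\theta_0\|^2\le
\Bigl(\sqrt{\MSE}+\frac{2KS}{P_R}\,e^{B_--\beta_tN\Delta^*/2}\Bigr)^2
+\sqrt{3\delta}\,\Bigl(\frac{d\sigma^2}{N_0}+KS^2\Bigr).
\end{equation}
The iterates converge almost surely, and their limit obeys the same bound with $\beta_tN\Delta^*$ replaced by $\mu\triangleq\beta_\infty N\Delta^*=\Delta^*\sqrt{NN_0/d}$.
\end{formalthm}

\begin{proof}
The last sentence follows from \eqref{eq:formal}, Theorem~\ref{thm:conv} and Fatou's lemma. To prove \eqref{eq:formal}, translate so that $\theta_0=0$.

\emph{The good event.} Let $\G$ be the event that, for every source $k$,
\[
\epsilon_ks_k(0)\ge\tfrac34N\Delta^*,\qquad
\|\hat\theta_k-\theta_k\|\le\tfrac r4,\qquad
N_0\|\hat\theta_0\|\le\tfrac r4(N_0+NP_R).
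\]
By the margin and the sub-Gaussian tail bound, the first condition fails with probability at most $e^{-N(\Delta^*)^2/(32V^2)}$ for each $k$. For $\xi\sim\mathcal N(0,I_d)$, Markov's inequality gives $\Prob(\|\xi\|^2>z)\le e^{-z/4}\,\E e^{\|\xi\|^2/4}=2^{d/2}e^{-z/4}$. Apply this with $z=2u$ for the second condition, and with $z=8P_Ru$ for the third, using $(N_0+NP_R)^2\ge4N_0NP_R$. A union bound gives $\Prob(\G^c)\le\delta$.

\emph{The induction.} By \eqref{eq:quad},
\begin{equation}
\label{eq:increment}
s_k(\theta)-s_k(0)=\frac{N}{\sigma^2}\bigl\langle\theta,\ \hat\theta_k-\theta/2\bigr\rangle .
\end{equation}
Taking expectations shows that $\nabla\rho_k(\theta)=(\theta_k-\theta)/\sigma^2$, so the Lipschitz assumption gives $\|\theta_k\|+r\le L\sigma^2$. We claim that on $\G$, for all $t\ge0$ and all $k$,
\begin{equation}
\label{eq:sign}
\beta_t\,\epsilon_ks_k(\theta^{(t)})\ge\beta_tN\Delta^*/2 .
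\end{equation}
This holds at $t=0$ because $\beta_0=0$. Suppose it holds at $t$. By \eqref{eq:E}, $w_k^{(t)}\ge\pi_k$ for $k\in R$ and $w_k^{(t)}\le\pi_k$ for $k\notin R$. In particular $T^{(t)}\ge N_0+NP_R$. The definition of $\G$ and Assumption~\ref{ass:calib} now give
\[
T^{(t)}\|\theta^{(t+1)}\|\le N_0\|\hat\theta_0\|+N\sum_kw_k^{(t)}\|\hat\theta_k-\theta_k\|+N\sum_{k\notin R}\pi_k\|\theta_k\|
\le T^{(t)}\Bigl(\frac r4+\frac r4+\frac r2\Bigr).
\]
Thus $\|\theta^{(t+1)}\|\le r$, and by \eqref{eq:increment},
\[
|s_k(\theta^{(t+1)})-s_k(0)|\le\frac{Nr}{\sigma^2}\Bigl(\|\theta_k\|+\frac r4+\frac r2\Bigr)\le NrL=\frac{N\Delta^*}{4}.
\]
Since $\epsilon_ks_k(0)\ge\frac34N\Delta^*$, this proves \eqref{eq:sign} at $t+1$.

\emph{The error on $\G$.} A probability is at most its odds, so \eqref{eq:E} and \eqref{eq:sign} give
\[
|w_k^{(t)}-c_k|\le\Bigl(\frac{1-\pi_k}{\pi_k}\Bigr)^{\epsilon_k}e^{-\beta_t\epsilon_ks_k(\theta^{(t)})}\le\eta\triangleq e^{B_--\beta_tN\Delta^*/2}.
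\]
By \eqref{eq:oracle} and \eqref{eq:M}, $T^{(t)}(\theta^{(t+1)}-\theta^\star)=N\sum_k(w_k^{(t)}-c_k)(\hat\theta_k-\theta^\star)$. Since $T^{(t)}\ge NP_R$, on $\G$ we have
\[
\|\theta^{(t+1)}\|\le\|\theta^\star\|+\frac{\eta}{P_R}\sum_k\|\hat\theta_k-\theta^\star\| .
\]
Here $\E\|\hat\theta_k\|^2\le S^2$ and $\E\|\theta^\star\|^2=\MSE\le S^2$. By Minkowski's inequality, $\E[\|\theta^{(t+1)}\|^2\mathbf 1_\G]$ is at most the first term of \eqref{eq:formal}.

\emph{The error off $\G$.} By convexity, $\|\theta^{(t+1)}\|^2\le\sum_{k=0}^K\|\hat\theta_k\|^2$. The right side is a sum of squares of real Gaussian variables, and its mean is at most $d\sigma^2/N_0+KS^2$. Every real Gaussian $X$, centered or not, has $\E X^4\le3(\E X^2)^2$, so $\E[X^2\mathbf 1_{\G^c}]\le\sqrt{3\delta}\,\E X^2$ by Cauchy--Schwarz. Summing gives the second term of \eqref{eq:formal}.
\end{proof}

\subsection{Comparison with the Original Statement}
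\label{app:compare}

This subsection is not part of the proof. It checks that Theorem~\ref{thm:main} contains the theorem of \citet{chen2026lip}, including the constants given in their appendix.

\paragraph{Assumptions.}
Assumption~\ref{ass:reg} is implied by clauses (i) and (ii) of their Assumption~E.2, which also force $q>0$ almost everywhere. Assumptions~\ref{ass:margin} and~\ref{ass:calib} are their Assumptions~E.3 and~E.4. We use neither clause (iii) of their Assumption~E.2 nor their sample size Assumption~E.5.

\paragraph{Convergence.}
They prove convergence on an event of probability $1-O(Ke^{-\Omega(N)})$. Theorem~\ref{thm:conv} gives it almost surely, both on that event and off it. Every measurable selection of limit points is therefore almost surely equal to $\theta^{(\infty)}$.

\paragraph{Constants.}
Their proof yields the bound
\[
\MSE+2\sqrt{\MSE\,C_1}\,e^{-\mu/2}+C_1e^{-\mu}+C_{\mathrm{tail}}\sqrt{\delta_{\mathrm{conc}}},
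\]
with $C_1=O(K^2P_R^{-2}S^2e^{2B_-})$ and $C_{\mathrm{tail}}=O(d\sigma^2/N_0+KS^2)$. Expanding the square in our bound for the limit gives the same expression, with $C_1=4K^2P_R^{-2}S^2e^{2B_-}$, $C_{\mathrm{tail}}=\sqrt3\,(d\sigma^2/N_0+KS^2)$, and $\delta$ in place of $\delta_{\mathrm{conc}}$. Their failure probability, in our notation, is
\[
\delta_{\mathrm{conc}}=2Ke^{-N(\Delta^*)^2/(256V^2)}+Ke^{-c_LN}+CKe^{-cu}+e^{-c_4(d+P_Ru)},
\]
where $c_L$ comes from the envelope condition, $C$ and $c$ are unspecified universal constants, and $c_4=(3-\log4)/2<0.81$. The second clause of their Assumption~E.5 reads $\min(u,P_Ru)\ge d$. Under it, the factors $2^{d/2}$ are absorbed and
\[
\delta\le Ke^{-N(\Delta^*)^2/(32V^2)}+Ke^{-u/7}+e^{-0.82(d+P_Ru)} .
\]
Our first and last terms are smaller than theirs, the middle term has the same form, and the envelope term is absent.

\end{document}
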